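\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\mbC}{\mathbf{C}}
\newcommand{\mbF}{\mathbf{F}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\RSP}{R_{\mathrm{SP}}}
\allowdisplaybreaks

\begin{document}

\title{Subset Placement Is Within a Factor of $4/3$ of Optimal for Cache-Aided Linear Function Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $N$ sources holds an independent uniform file over $\Fq$ and a cache of $M$ file units. After the caches are filled, a receiver asks for a linear combination of the files and must decode it with zero error. Cai, Guo, Yeung, and Zhang showed that their subset-placement codes have a worst-case communication rate within a factor of $4$ of the optimum. We prove two new lower bounds, both valid for nonlinear codes. The first shows that subset placement with memory sharing is within a factor of $4/3$ of the optimum for every finite field, every $N\ge2$, and every $M\ge0$. No smaller constant holds for this scheme. The same bound shows, over every finite field, that the optimal rate at $M=1/r$ tends to $r$ as $N\to\infty$ for each positive integer $r$, and that the optimal rate is $(1+o(1))/M$ when $M\to0$ and $NM\to\infty$. The second bound uses the finite field Kakeya theorem. It shows that the optimal rate is $(1+o(1))N/(1+s)$ when $q,N\to\infty$ and $NM\to s<\infty$. For fixed $N$ and $M$, the two bounds determine the optimal rate to within one file unit in the limit $q\to\infty$.
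\end{abstract}

\section{Introduction}

Suppose that $N$ nodes hold one file each, and that a remote receiver will later ask for a linear combination of the files. The answer is only as long as one file. Without preparation, however, every node with a nonzero coefficient has to send its whole file. Spare memory at the nodes can lower this cost, provided that its content is useful for every request that may arrive. The basic question is how quickly the communication falls as the memory grows.

Tradeoffs of this kind are central to coded caching~\cite{MN}, where the caches are at the receivers and the requests are for files or for linear combinations of files~\cite{WSJTC}. The model with caches at the sources is due to Cai, Zhang, Guo, and Yeung~\cite{CZGY}. They proved a lower bound over every finite field. For binary files, their parity-aided placement (PAP) meets this bound when $M\le 1/(2N-1)$ or $M\ge (N-1)/N$. The longer version of their work~\cite{CGYZ} contains the strongest results that we know of. It gives the lower bound
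\begin{equation}
R(\Fq,N,M)\ge\max_{1\le n\le N}\frac{N}{n^2}\bigl(n-(N-n)M\bigr)
\label{eq:old}
\end{equation}
on the optimal rate, constructs \emph{subset-placement} codes of rate $r$ at $M=1/r-1/N$ for $r=1,\dots,N$, and proves that these codes are within a factor of $4$ of optimal. A better general factor requires a new lower bound, because at $M=1/r$ the right-hand side of~\eqref{eq:old} is at most $(r+1)^2/(4r)$.

We obtain such a bound by reducing computation to a repair problem. The closest results on repair are the converses for exact-repair regenerating codes with $k=d=n-1$, due to Prakash and Krishnan~\cite{PK} for linear codes and to Tian~\cite{Tian} for all codes. The rank bounds for block design matrices in~\cite{DGOS} are also related. A regenerating code restores all the content of a node. In our problem only the file is restored, and not the cache, so those converses do not apply directly. We use a chain of extremal auxiliary random variables, modeled on the Harder--Narasimhan filtration~\cite{HN}. Each step of the chain relies on the data-processing argument for the hypercontractivity ribbon~\cite{Nair,BG}. For large fields we also use an entropy inequality of Green and Ruzsa~\cite{GR}, which rests on the Kakeya bound of Dvir, Kopparty, Saraf, and Sudan~\cite{DKSS}.

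Our first result (Theorem~\ref{thm:main}) is a family of lower bounds for arbitrary codes over any finite field. It implies
\begin{equation*}
R(\Fq,N,M)\ge\frac{N}{(N+3)M+2},
\end{equation*}
while the subset-placement points lie on the curve $N/(NM+1)$. In particular, $R(\Fq,N,1/r)\to r$ as $N\to\infty$ for every positive integer $r$. Our second result (Theorem~\ref{thm:large}) is a bound that matches this curve to first order when $q,N\to\infty$ and $NM$ stays bounded.

Our third result (Theorem~\ref{thm:gap}) concerns the rate $\RSP(N,M)$ of subset placement with memory sharing. For all $q$, $N\ge2$, and $M\ge0$,
\begin{equation*}
\tfrac34\,\RSP(N,M)\le R(\Fq,N,M)\le \RSP(N,M),
\end{equation*}
and the constant $3/4$ cannot be increased.

\section{Model of Cache-Aided Linear Computation}

We use the model $(\Fq,N,M)$ of~\cite{CZGY}, with $N\ge2$ throughout. Write $[N]=\{1,\dots,N\}$. Logarithms and entropies are in base $q$.

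The files $F_1,\dots,F_N$ are independent and uniform on $\Fq^L$, and they form the rows of a matrix $\mbF$. A code $\mbC$ of file length $L$ has three parts.
\begin{itemize}
\item Source $i$ holds $F_i$ and a cache $Z_i=\varphi_i(\mbF)$ that takes at most $q^{ML}$ values. The functions $\varphi_i$ do not depend on the request.
\item On request $\ba\in\Fq^N$, source $i$ sends $X_{i,\ba}=\phi_{i,\ba}(F_i,Z_i)$.
\item For every $\ba$, a decoder recovers $\ba\mbF=\sum_i\alpha_iF_i$ from $X_{1,\ba},\dots,X_{N,\ba}$ with zero error.
\end{itemize}
None of these functions is assumed to be linear. Let $b_i(\ba)=\log|\mathrm{Im}\,\phi_{i,\ba}|$, so that $H(X_{i,\ba})\le b_i(\ba)$. The rate of the code is
\[
R(\mbC)=\max_{\ba\in\Fq^N}\frac1L\sum_{i=1}^N b_i(\ba).
\]
The optimal rate $R(\Fq,N,M)$ is the infimum of $R(\mbC)$ over all codes of all file lengths. We abbreviate it to $R$. Sending all the files shows that $R\le N$. We also write
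\[
u=\frac{N}{NM+1},\qquad\text{equivalently}\qquad M=\frac1u-\frac1N .
\]

\section{Lower Bounds on the Optimal Communication Rate}

\subsection{Arbitrary Finite Fields}

For a positive integer $n$ and a real number $x\ge0$, define
\[
g_n(x)=\max\bigl(\{0\}\cup\{\mu(x-\mu):\ \mu\in\mathbb R,\ 1\le\mu\le n-1\}\bigr).
\]
Note that $0\le g_n(x)\le x^2/4$.

\begin{theorem}\label{thm:main}
Consider any model $(\Fq,N,M)$. Let $m\in[N]$ and $n=N-m+1$. For every real $x\in[1,m]$,
\begin{equation}
R\ge x-M\Bigl[g_n(x)+\frac{m-1}{n}\bigl(x+g_n(x-1)\bigr)\Bigr].
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
See Appendices~\ref{app:repair} and~\ref{app:main}.
\end{proof}

The proof uses only the requests in $\{0,1\}^N$ of weight $m$. Taking $x=m$ and using $g_n(x)\le x^2/4$ gives
\begin{equation}
R\ge\ell_m(M)\triangleq m-\frac{m^2N+(m-1)(2m+1)}{4(N-m+1)}\,M,\qquad m\in[N].
\label{eq:lines}
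\end{equation}
For the extreme values of $m$ we evaluate $g_n$ more carefully. The choice $x=m=1$ gives $R\ge1$. The choices $x=m=2$, $N-1$, and $N$ give, respectively,
\begin{align}
R&\ge 2-\frac{N+1}{N-1}\,M,\label{eq:m2}\\
R&\ge N-1-(N-1)(N-2)M,\label{eq:mN1}\\
R&\ge N-N(N-1)M.\label{eq:mN}
\end{align}
The last of these is the small-cache bound of~\cite{CZGY}. Theorem~\ref{thm:main} also has the following closed-form consequence.

\begin{corollary}\label{cor:closed}
For every model $(\Fq,N,M)$, we have $(N-R)^2\le N(N+3)MR$. Consequently,
\[
R\ge\frac{N}{(N+3)M+2}.
\]
\end{corollary}

\begin{proof}
We may assume $1\le R<N$. Let $x=2NR/(N+R)\in[1,N)$ and $m=\lceil x\rceil$. Then $m-1<x$ and $n>N-x$, so the bracket in~\eqref{eq:main} is at most
\[
\frac{x^2}{4}+\frac{x(x+1)^2}{4(N-x)}=\frac{x(Nx+2x+1)}{4(N-x)}\le\frac{(N+3)x^2}{4(N-x)}.
\]
Hence $(N+3)M\ge4(x-R)(N-x)/x^2=(N-R)^2/(NR)$. The second claim follows from $(N-R)^2\ge N^2-2NR$.
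\end{proof}

\subsection{Large Fields}

When the total cache size $NM$ is small and the field is large, uniformly random requests give a stronger bound.

\begin{theorem}\label{thm:large}
For every model $(\Fq,N,M)$, with $\eta=\log_q2$,
\[
R\ge\frac{N}{N-1}\Bigl(\frac{(1-\eta)^2N}{NM+1}-1\Bigr).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:large}.
\end{proof}

\section{Code Construction and Gap to the Optimal Communication Rate}

\subsection{The Subset-Placement Rates}

It is proved in~\cite{CGYZ} that, over every finite field, rate $r$ is achievable at
\[
M_r=\frac1r-\frac1N,\qquad r\in[N].
\]
To keep the paper self-contained, we give a short derivation of these known points using exterior powers.

Split each file into $N$ blocks of $\binom{N-1}{r-1}$ symbols. Fix $h\in[N]$, and let $V$ be the $\Fq$-space with basis $e_j$, $j\in[N]\setminus\{h\}$. Regard block $h$ of file $j$ as an element $f_j\in\bigwedge^{r-1}V$, for each $j\in[N]$. Source $h$ caches
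\[
z=\sum_{j\ne h}e_j\wedge f_j\in\textstyle\bigwedge^{r}V .
\]
Its normalized cache size is $\binom{N-1}{r}\big/\bigl(N\binom{N-1}{r-1}\bigr)=M_r$.

On request $\ba$, let $\iota$ be contraction with the functional $e_j\mapsto\alpha_j$. It satisfies $\iota(e_j\wedge f)=\alpha_jf-e_j\wedge\iota f$. Source $h$ sends $\alpha_hf_h+\iota z$, and each source $j\ne h$ sends $e_j\wedge\iota f_j$. These messages add up to $\sum_j\alpha_jf_j$, which is block $h$ of the answer. The message of source $j\ne h$ lies in a space of dimension $\binom{N-2}{r-2}$, read as $0$ when $r=1$. Each block therefore costs at most
\[
\binom{N-1}{r-1}+(N-1)\binom{N-2}{r-2}=r\binom{N-1}{r-1}
\]
symbols, and the rate is at most $r$.

Memory sharing applies two such codes to complementary parts of the files. It gives $R\le\RSP(N,M)$, where $\RSP=1$ for $u\le1$ and
\begin{equation}
\RSP(N,M)=2r+1-r(r+1)\Bigl(M+\frac1N\Bigr)=u+\frac{(u-r)(r+1-u)}{u}
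\label{eq:RSP}
\end{equation}
for $r\le u\le r+1$, $r\in[N-1]$. For $u\ge1$ this implies
\begin{equation}
u\le\RSP(N,M)\le\min\Bigl\{u+\frac1{4u},\ \frac{9u}{8}\Bigr\}.
\label{eq:RSPu}
\end{equation}
The bound $9u/8$ is equivalent to $(3u-4)^2\ge0$ when $u\le2$, and it follows from the bound $u+1/(4u)$ when $u\ge2$.

\subsection{Gap to the Optimum}

\begin{theorem}\label{thm:gap}
For every finite field $\Fq$, every $N\ge2$, and every $M\ge0$,
\[
\RSP(N,M)\le\tfrac43\,R(\Fq,N,M).
\]
Moreover, the supremum of $\RSP(N,M)/R(\Fq,N,M)$ over all $q$, $N$, and $M$ equals $4/3$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

In several limits the gap is smaller or vanishes.

\begin{corollary}\label{cor:limits}
The optimal rate has the following properties.
\begin{enumerate}
\item[(a)] For every $q$ and every positive integer $r$, $\lim_{N\to\infty}R(\Fq,N,1/r)=r$. For any fixed $M\in(0,1]$, every limit point of $R(\Fq,N,M)$ as $N\to\infty$ lies in $[1/M,\,9/(8M)]$.
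\item[(b)] If $M\to0$ and $NM\to\infty$, then $M\cdot R(\Fq,N,M)\to1$, uniformly in $q$.
\item[(c)] If $q\to\infty$, $N\to\infty$, and $NM\to s\in[0,\infty)$, then $R(\Fq,N,M)/N\to1/(1+s)$.
\item[(d)] For fixed $N$ and $M$, $\liminf_{q\to\infty}R(\Fq,N,M)\ge\RSP(N,M)-1$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds in (a) and (b) follow from Corollary~\ref{cor:closed}, and the lower bound in (c) follows from Theorem~\ref{thm:large}. The upper bounds follow from~\eqref{eq:RSPu} and from $R(\Fq,N,1/r)\le r$ for $N\ge r$.

Part (d) is immediate for $u\le2$, where $\RSP\le2$ and $R\ge1$. Let $u>2$. If $N-1\le4u(u-1)$, then Theorem~\ref{thm:large} and~\eqref{eq:RSPu} give
\[
\RSP-\liminf_{q\to\infty}R\le1-\frac{u-1}{N-1}+\frac1{4u}\le1 .
\]
Otherwise $N>4u^2-4u+1$. Since $(N+3)M+2\le(N+u+3)/u$, Corollary~\ref{cor:closed} gives
\[
u-R\le\frac{u(u+3)}{N+u+3}\le\frac{u(u+3)}{4u^2-3u+4}\le\frac34 .
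\]
The last step is $8u^2-21u+12\ge0$, which holds for $u\ge2$. Hence $\RSP-R\le\frac34+\frac18<1$.
\end{proof}

\section{Numerical Results and Discussion}

Table~\ref{tab:num} compares the bounds at four points. Every entry is valid over every finite field. In the last row, the ratio of the upper bound to the lower bound falls from about $3.3$ to about $1.01$. The earlier bound~\eqref{eq:old} can still be the larger one just below $M=(N-1)/N$, where all the rates are close to $1$.

\begin{table}[ht]
\centering
\caption{Bounds on $R(\Fq,N,M)$, rounded to two decimals}
\label{tab:num}
\begin{tabular}{@{}rlccc@{}}
\toprule
$N$ & $M$ & Lower bound~\eqref{eq:old} & Theorem~\ref{thm:main} with $x=m$ & $\RSP$\\
\midrule
5 & 0.5 & 1.09 & 1.25 ($m=2$) & 1.60\\
10 & 0.15 & 2.17 & 3.16 ($m=5$) & 4.00\\
100 & 0.09 & 3.30 & 9.11 ($m=17$) & 10.00\\
1000 & 0.099 & 3.05 & 9.89 ($m=20$) & 10.00\\
\bottomrule
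\end{tabular}
\end{table}

The results also show when the field matters. Let $N\to\infty$ and $NM\to s$ with $0<s<1/2$. For binary files, the exact tradeoff in~\cite{CZGY} gives $R/N\to1-s$. If instead $q\to\infty$, Corollary~\ref{cor:limits}(c) gives the strictly larger limit $1/(1+s)$. Thus the first-order advantage of PAP over subset placement cannot be carried over to growing fields, even with nonlinear codes. When $M\to0$ and $NM\to\infty$, on the other hand, the field has no effect on the leading term.

\section{Conclusion}

For cache-aided linear computation, subset placement with memory sharing is within a factor of $4/3$ of optimal over every finite field, and this constant is sharp. The scheme is asymptotically optimal at $M=1/r$ for integer $r$ and in the limits of Corollary~\ref{cor:limits}(b) and (c). We have not determined the exact tradeoff for finite $N$. When $M\in(0,1)$ is fixed and $1/M$ is not an integer, a factor of at most $9/8$ also remains open as $N\to\infty$.

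\appendices

\section{An Entropy Inequality for Partial Repair}\label{app:repair}

All random variables below take finitely many values. For a tuple $Y=(Y_1,\dots,Y_n)$, the conditional total correlation is
\[
T(Y|W)=\sum_{i=1}^nH(Y_i|W)-H(Y|W)\ge0 .
\]
In the next lemma, node $i$ stores $Y_i$, and a part $G_i$ of its content is to be recovered from messages sent by the other nodes. The lemma says that these messages must be long if the total correlation is small.

\begin{lemma}\label{lem:repair}
Let $G_i$ be a function of $Y_i$ for each $i\in[n]$, and suppose that $Y$ is a function of $(G_1,\dots,G_n,W)$. For $j\ne i$, let $S_{ij}$ be a function of $(Y_j,W)$, and put $S_i=(S_{ij})_{j\ne i}$. Define
\[
B=\sum_{i}H(S_i|W),\qquad \varepsilon_i=H(G_i|S_i,W),\qquad \varepsilon=\sum_i\varepsilon_i .
\]
Let $\sigma,\tau\ge0$ satisfy $\sum_iH(Y_i|G_i,W)\le\sigma$ and $T(Y|W)\le\sigma+\tau$. Then, for every real $x\ge1$,
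\[
B+(x+1)\varepsilon\ \ge\ xH(Y|W)-g_n(x)\,\sigma-g_n(x-1)\,\tau .
\]
\end{lemma}

\begin{proof}
If $n=1$, then $\varepsilon=H(Y|W)$ and the claim is trivial. Let $n\ge2$ and $\mu^*=\min\{x,n-1\}\ge1$. Fix an integer $K\ge2$ and set
\[
\delta=\frac{\mu^*-1}{K-1},\qquad \mu_k=1+(k-1)\delta\quad(k\in[K]),\qquad \mu_{K+1}=\mu_K=\mu^* .
\]

\smallskip\noindent\textbf{Step 1: A chain of extremal variables.}
A \emph{refinement} of a random variable $W'$ is a pair $(W',U)$, where $U$ may be defined on an extension of the probability space. Let
\[
\Phi_\mu(W')=H(Y|W')-\mu T(Y|W').
\]
Put $W_0=W$. For $k\in[K]$, let $W_k$ maximize $\Phi_{\mu_k}$ over all refinements of $W_{k-1}$. Finally, put $W_{K+1}=(W_K,Y)$.

The maxima exist. Given each value of $W_{k-1}$, a refinement writes the conditional law of $Y$ as a finite mixture, and every such mixture arises in this way. The objective is the average of a continuous function of the mixture components. The graph of this function over the probability simplex is compact, and so is its convex hull.

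A refinement of $W_k$ is also a refinement of $W_{k-1}$. Hence $\Phi_{\mu_k}(W_k,U)\le\Phi_{\mu_k}(W_k)$ for every $U$ and every $k\in[K]$. Equivalently,
\begin{equation}
(1+\mu_k)\,I(Y;U|W_k)\ge\mu_k\sum_jI(Y_j;U|W_k).
\label{eq:ribbon}
\end{equation}

Now let $V=(V_1,\dots,V_n)$, where each $V_j$ is a function of $(Y_j,W)$. Choose $U$ so that $(V,W_k,U)$ has the same law as $(V,W_k,W_{k+1})$, and so that $U$ is conditionally independent of $Y$ given $(V,W_k)$. Then
\[
I(Y;U|W_k)=I(V;W_{k+1}|W_k),\qquad I(Y_j;U|W_k)\ge I(V_j;W_{k+1}|W_k).
\]
Substituting in~\eqref{eq:ribbon} gives, for $k\in[K]$,
\[
H(V|W_k)-H(V|W_{k+1})\ge\mu_k\bigl[T(V|W_k)-T(V|W_{k+1})\bigr].
\]
We sum over $k$. Since $W_{K+1}$ determines $V$, the result is
\begin{equation}
H(V|W_1)\ge T(V|W_1)+\delta\sum_{k=2}^KT(V|W_k).
\label{eq:tele}
\end{equation}

\smallskip\noindent\textbf{Step 2: The cost of each repair.}
Fix $i$, and take $V_i=G_i$ and $V_j=S_{ij}$ for $j\ne i$. Then
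\begin{align*}
H(V|W_0)&=H(S_i|W)+\varepsilon_i,\\
H(V|W_0)-H(V|W_1)&=I(V;W_1|W_0)\ge H(G_i|W_0)-H(G_i|W_1),\\
T(V|W_k)&\ge I(G_i;S_i|W_k)\ge H(G_i|W_k)-\varepsilon_i .
\end{align*}
Insert these relations in~\eqref{eq:tele} and sum over $i$. With $a_k=\sum_iH(G_i|W_k)$, and using $1+(K-1)\delta=\mu^*$, we obtain
\begin{equation}
B+(1+\mu^*)\varepsilon\ge a_0+\delta\sum_{k=2}^Ka_k .
\label{eq:B}
\end{equation}

\smallskip\noindent\textbf{Step 3: Increments along the chain.}
Write $H_k=H(Y|W_k)$, $T_k=T(Y|W_k)$, and $s_k=\max\{T_k-\sigma,0\}$. All three vanish for $k=K+1$. Since $G_1,\dots,G_n$ and $W$ determine $Y$, we have $a_k\ge H_k$. We also have $a_k\ge\sum_iH(Y_i|W_k)-\sigma=H_k+T_k-\sigma$. Therefore
\begin{equation}
a_k\ge H_k+s_k .
\label{eq:ak}
\end{equation}

For $k\in[K+1]$, define
\[
h_k=H_{k-1}-H_k\ge0,\qquad t_k=T_{k-1}-T_k,\qquad t'_k=s_{k-1}-s_k .
\]
The inequality $\Phi_{\mu_k}(W_k)\ge\Phi_{\mu_k}(W_{k-1})$ says that
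\begin{equation}
h_k\le\mu_kt_k,\qquad k\in[K].
\label{eq:slope}
\end{equation}
In particular, $t_k\ge0$ for $k\in[K]$. Also $t_{K+1}=T_K\ge0$. It follows that
\begin{equation}
0\le t'_k\le t_k,\qquad \sum_{k=1}^{K+1}t'_k=s_0\le\tau,\qquad \sum_{k=1}^{K+1}(t_k-t'_k)=\min\{T_0,\sigma\}\le\sigma .
\label{eq:budget}
\end{equation}

For the last increment we claim that
\begin{equation}
(x-\mu^*)\,h_{K+1}\le(x-\mu^*)(\mu^*t_{K+1}+\varepsilon).
\label{eq:last}
\end{equation}
This is trivial if $\mu^*=x$, so let $\mu^*=n-1$. Write $Y_{-i}=(Y_j)_{j\ne i}$. Then $H(Y_i|Y_{-i},W_K)=H(G_i|Y_{-i},W_K)\le\varepsilon_i$, and hence
\[
T_K\ge I(Y_i;Y_{-i}|W_K)\ge H(Y_i|W_K)-\varepsilon_i .
\]
Summing over $i$ gives $nT_K\ge H_K+T_K-\varepsilon$, which proves~\eqref{eq:last}.

\smallskip\noindent\textbf{Step 4: Summation.}
By~\eqref{eq:ak}, $a_k\ge\sum_{l>k}(h_l+t'_l)$. Substitute this in~\eqref{eq:B}. The coefficient of $h_l+t'_l$ is $1$ for $l=1$ and $\mu_{l-1}$ for $l\ge2$. In both cases it is at least $\mu_l-\delta$. Thus
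\begin{equation}
\sum_{k=1}^{K+1}\mu_k(h_k+t'_k)\le B+(1+\mu^*)\varepsilon+\delta(H_0+s_0).
\label{eq:sum1}
\end{equation}
On the other hand, $1\le\mu_k\le\min\{x,n-1\}$ for every $k$. By \eqref{eq:slope}, \eqref{eq:last}, and then~\eqref{eq:budget},
\begin{align}
xH_0-\sum_{k=1}^{K+1}\mu_k(h_k+t'_k)
&=\sum_{k=1}^{K+1}\bigl[(x-\mu_k)h_k-\mu_kt'_k\bigr]\nonumber\\
&\le\sum_{k=1}^{K+1}\bigl[\mu_k(x-\mu_k)(t_k-t'_k)+\mu_k(x-1-\mu_k)t'_k\bigr]+(x-\mu^*)\varepsilon\nonumber\\
&\le g_n(x)\,\sigma+g_n(x-1)\,\tau+(x-\mu^*)\varepsilon .
\label{eq:sum2}
\end{align}
Add~\eqref{eq:sum1} and~\eqref{eq:sum2}, and let $K\to\infty$. Then $\delta\to0$, while $H_0=H(Y|W)$ and $s_0$ do not depend on $K$. The lemma follows.
\end{proof}

\section{Proof of the Converse for Arbitrary Fields}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a code $\mbC$ of file length $L$ and a set $J\subseteq[N]$ of size $m-1$. Let $\theta=[N]\setminus J$, so that $|\theta|=n$. For $i\in\theta$, let $\bb_i$ be the indicator vector of $J\cup\{i\}$. We apply Lemma~\ref{lem:repair} to the sources in $\theta$, with
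\[
Y_i=(F_i,Z_i),\qquad G_i=F_i,\qquad S_{ij}=X_{j,\bb_i},\qquad
W=\bigl((F_j,Z_j)_{j\in J},\ (X_{i,\bb_i})_{i\in\theta}\bigr).
\]
The variables $(G_i)_{i\in\theta}$ and $W$ determine $\mbF$, and therefore $Y$. The pair $(S_i,W)$ determines all $N$ messages for the request $\bb_i$, as well as the files indexed by $J$. It therefore determines $F_i=\bb_i\mbF-\sum_{j\in J}F_j$. Hence $\varepsilon=0$.

Let $d=\sum_{i\in\theta}H(X_{i,\bb_i})$. Then $H(W)\le(m-1)(1+M)L+d$. Since $H(Y,W)=H(\mbF)=NL$,
\begin{equation}
H(Y|W)\ge nL-(m-1)ML-d .
\label{eq:HY}
\end{equation}
The message $X_{i,\bb_i}$ is a function of $Y_i$ and also a component of $W$. So
\[
H(Y_i|W)\le H(Y_i)-H(X_{i,\bb_i})\le(1+M)L-H(X_{i,\bb_i}).
\]
Summing over $i\in\theta$ and subtracting~\eqref{eq:HY} gives $T(Y|W)\le nML+(m-1)ML$. Also $H(Y_i|G_i,W)\le ML$ for each $i$. We may thus take $\sigma=nML$ and $\tau=(m-1)ML$. Lemma~\ref{lem:repair} and~\eqref{eq:HY} yield
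\[
B+xd\ge xnL-ML\bigl[n\,g_n(x)+(m-1)\bigl(x+g_n(x-1)\bigr)\bigr].
\]
Divide by $nL$ and bound the entropy of each message by its length. This shows that the right-hand side of~\eqref{eq:main} is at most
\begin{equation}
\frac1n\sum_{i\in\theta}\frac1L\Bigl(x\,b_i(\bb_i)+\sum_{j\notin J\cup\{i\}}b_j(\bb_i)\Bigr).
\label{eq:avg}
\end{equation}

Now choose $J$ uniformly at random, and then choose $i$ uniformly in $\theta$. The set $A=J\cup\{i\}$ is a uniform $m$-subset of $[N]$, and given $A$ the index $i$ is uniform in $A$. Let $\mathbf 1_A$ be the indicator vector of $A$. The mean of~\eqref{eq:avg} is
\[
\frac1L\,\mathbb E\Bigl[\frac xm\sum_{j\in A}b_j(\mathbf 1_A)+\sum_{j\notin A}b_j(\mathbf 1_A)\Bigr].
\]
Because $x\le m$, this is at most $R(\mbC)$. The code was arbitrary, so~\eqref{eq:main} follows.
\end{proof}

\section{Proof of the Converse for Large Fields}\label{app:large}

We use the following result~\cite[Theorem~1]{DKSS}: a subset of $\Fq^k$ that contains a line in every direction has at least $(q/2)^k=q^{(1-\eta)k}$ elements. Green and Ruzsa~\cite[Theorem~1.3 and Proposition~6.1]{GR} derived an entropy inequality from it for prime fields. We repeat their argument, because we need every $q$ and an average over the slopes.

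\begin{lemma}\label{lem:kakeya}
Let $A$ and $G$ be random vectors in $\Fq^L$, jointly distributed with a random variable $Q$. Then
\[
\frac1q\sum_{c\in\Fq}H(A+cG\,|\,Q)\ge(1-\eta)H(G|Q).
\]
\end{lemma}

\begin{proof}
We begin with sets. Suppose that a finite subset $\mathcal K$ of an $\Fq$-space contains a translate of $\Fq y$ for every $y$ in a finite set $\mathcal D$, where $|\mathcal D|\ge q^2$. Let $k=\lfloor\log|\mathcal D|\rfloor$. For a uniformly random linear map $\pi$ into $\Fq^k$, the expected number of pairs $(y,y')\in\mathcal D^2$ with $\pi y=\pi y'$ is at most
\[
|\mathcal D|+|\mathcal D|^2q^{-k}\le2|\mathcal D|^2q^{-k}.
\]
By the Cauchy--Schwarz inequality, some $\pi$ has $|\pi\mathcal D|\ge q^k/2$. Then $\pi\mathcal D$ contains at least $q^k/4$ nonzero vectors.

Take $t=\lceil4k\ln q\rceil$ independent uniform invertible linear maps of $\Fq^k$. A given nonzero vector lies in none of the $t$ images of $\pi\mathcal D$ with probability at most $(3/4)^t<q^{-k}$. For some choice of the maps, the $t$ images of $\pi\mathcal K$ therefore together contain a line in every direction. Hence $t|\mathcal K|\ge q^{(1-\eta)k}$. For fixed $q$ this gives
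\begin{equation}
\log|\mathcal K|\ge(1-\eta-o(1))\log|\mathcal D|\qquad\text{as }|\mathcal D|\to\infty .
\label{eq:sets}
\end{equation}

Next we show that
\begin{equation}
\max_{c\in\Fq}H(A+cG)\ge(1-\eta)H(G).
\label{eq:max}
\end{equation}
By continuity, we may assume that the law of $(A,G)$ is rational. We may also assume $H(G)>0$. Let $\nu$ be a large multiple of all the denominators. Let $\mathcal D$ be the set of length-$\nu$ sequences whose empirical distribution is the law of $G$. Let $\mathcal K$ be the union, over $c\in\Fq$, of the corresponding sets for $A+cG$. Each $y\in\mathcal D$ can be paired with a sequence $a$ so that the joint empirical distribution of $(a,y)$ is the law of $(A,G)$. Then $a+\Fq y\subseteq\mathcal K$. The standard estimates for type classes give
\[
\log|\mathcal D|=\nu H(G)-o(\nu),\qquad \log|\mathcal K|\le1+\nu\max_cH(A+cG).
\]
Letting $\nu\to\infty$ in~\eqref{eq:sets} proves~\eqref{eq:max}, for vectors of any length.

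Finally, take independent copies $(A_b,G_b)$ of $(A,G)$, indexed by $b\in\Fq$. Let $A'=(A_b+bG_b)_b$ and $G'=(G_b)_b$. Then $H(G')=qH(G)$, and $H(A'+cG')=\sum_bH(A+bG)$ for every $c$. Applying~\eqref{eq:max} to $(A',G')$ proves the lemma for constant $Q$. Averaging over the values of $Q$ proves it in general.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
We may assume $(1-\eta)u\ge1$, since otherwise the claimed bound is negative. Fix a code $\mbC$ of file length $L$, and write $Z=(Z_1,\dots,Z_N)$.

For $\ba\in\Fq^N$ and $c\in\Fq$, let $\bb_i$ be obtained from $\ba$ by subtracting $c$ from the $i$th coordinate. Apply Lemma~\ref{lem:repair} with $n=N$ and
\[
Y_i=G_i=F_i,\qquad S_{ij}=X_{j,\bb_i},\qquad W=(\ba\mbF,Z).
\]
Each $S_{ij}$ is a function of $(F_j,W)$, as required. Take $\sigma=0$ and $\tau=(1+NM)L=NL/u$. Since $H(W)\le\tau$, we have $H(Y|W)\ge NL-\tau$ and $T(Y|W)\le\tau$. The lemma and the bound $x+g_N(x-1)\le(x+1)^2/4$ give
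\begin{equation}
B+(x+1)\varepsilon\ge NL\Bigl(x-\frac{(x+1)^2}{4u}\Bigr),\qquad x\ge1.
\label{eq:largeB}
\end{equation}

We average~\eqref{eq:largeB} over independent uniform $\ba$ and $c$. For each $i$, the pair $(\bb_i,c)$ is uniform on $\Fq^N\times\Fq$. Hence
\[
\mathbb E[B]\le\sum_i\sum_{j\ne i}\mathbb E[b_j(\bb_i)]\le(N-1)L\,R(\mbC).
\]
To bound $\varepsilon_i$, fix the value of $\bb_i$, and put $A=\bb_i\mbF$ and $Q=(S_i,Z)$. Then $\ba\mbF=A+cF_i$, and neither $A$ nor $Q$ depends on $c$. The pair $(F_i,Q)$ determines every message for the request $\bb_i$, so it determines $A$. Therefore
\[
\varepsilon_i=H(F_i\,|\,A+cF_i,\,Q)=H(F_i|Q)-H(A+cF_i\,|\,Q).
\]
By Lemma~\ref{lem:kakeya}, the mean of this quantity over $c$ is at most $\eta H(F_i|Q)\le\eta L$. Thus $\mathbb E[\varepsilon]\le\eta NL$, and~\eqref{eq:largeB} gives
\[
\frac{N-1}{N}R(\mbC)\ge(1-\eta)(x+1)-\frac{(x+1)^2}{4u}-1 .
\]
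The choice $x=2(1-\eta)u-1\ge1$ makes the right-hand side equal to $(1-\eta)^2u-1$.
\end{proof}

\section{Derivation of the Factor $4/3$}\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
For $M\ge M_1$ we have $R=\RSP=1$. Otherwise $M\in[M_{r+1},M_r]$ for some $r\in[N-1]$, and $\RSP$ is affine on this interval. An affine lower bound on $R$ is therefore at least $\frac34\RSP$ on the whole interval once this holds at both endpoints.

\smallskip\noindent\textbf{Case 1: $N=r+1$.}
The bound~\eqref{eq:mN} coincides with~\eqref{eq:RSP}.

\smallskip\noindent\textbf{Case 2: $N=r+2$.}
By~\eqref{eq:mN1} and~\eqref{eq:RSP}, $\RSP-R\le r/(r+2)$. For $r=1$ this equals $1/3\le R/3$. For $r\ge2$ it is at most $r/4\le\RSP/4$.

\smallskip\noindent\textbf{Case 3: $r=1$ and $N\ge4$.}
At $M_1$ the bound~\eqref{eq:m2} equals $1-1/N\ge3/4$. At $M_2$ it equals $2-\frac{(N+1)(N-2)}{2N(N-1)}\ge3/2$.

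\smallskip
The remaining cases use the lines~\eqref{eq:lines}. At an endpoint, $u$ is an integer, $M=M_u$, and $\RSP=u$. Put $v=N-u$ and, for $u+k\le N$, define
\[
\Delta_k(u)=4uN(N-u-k+1)\Bigl(\ell_{u+k}(M_u)-\frac{3u}{4}\Bigr).
\]
With $m=u+k$, this equals $uN(N-m+1)(4m-3u)-v[m^2N+(m-1)(2m+1)]$. Substituting $N=u+v$ gives
\begin{align*}
\Delta_0(u)&=u^3-(u^2-u-1)v,\\
\Delta_1(u)&=(2u-1)v^2-4uv,\\
\Delta_2(u)&=4(u-1)v^2+(u^2-19u-5)v-u^2(u+8).
\end{align*}

\smallskip\noindent\textbf{Case 4: $r\ge2$ and $r+3\le N\le2r+3$.}
We use $\ell_{r+1}$. At $u=r$ we have $v\ge3$, so $\Delta_1(u)\ge(2u-3)v>0$. At $u=r+1$ we have $v\le u+1$, so
\[
\Delta_0(u)\ge u^3-(u^2-u-1)(u+1)=2u+1>0 .
\]

\smallskip\noindent\textbf{Case 5: $r\ge2$ and $N\ge2r+4$.}
We use the average of $\ell_{r+1}$ and $\ell_{r+2}$ with weights proportional to $3(N-r)$ and $N-r-1$. It suffices to show that $3\Delta_0+\Delta_1\ge0$ at $u=r+1$ and that $3\Delta_1+\Delta_2\ge0$ at $u=r$.

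At $u=r+1\ge3$ we have $2u-1\ge5u/3$ and $3u^2+u-3\le4u^2$. Hence
\[
3\Delta_0(u)+\Delta_1(u)=(2u-1)v^2-(3u^2+u-3)v+3u^3\ge\frac u3\bigl[(2v-3u)^2+v^2\bigr]>0 .
\]
At $u=r\ge2$ we have $v\ge u+4$. Hence
\begin{align*}
3\Delta_1(u)+\Delta_2(u)&=v\bigl[(10u-7)v+u^2-31u-5\bigr]-u^2(u+8)\\
&\ge v\,(11u^2+2u-33)-u^2(u+8)\\
&\ge2u^2(u+4)-u^2(u+8)>0,
\end{align*}
where we used $11u^2+2u-33\ge2u^2$ for $u\ge2$.

The five cases cover all pairs $(r,N)$, so $\RSP\le\frac43R$.

\smallskip\noindent\textbf{Sharpness.}
By~\cite[Corollary~1]{CZGY}, $R(\mathbb F_2,N,M)=N-N(N-1)M$ for $N\ge3$ and $0\le M\le1/(2N-1)$. At $M=1/(2N-1)$ this rate equals $N^2/(2N-1)$, whereas $\RSP\ge u=N(2N-1)/(3N-1)$. The ratio is at least
\[
\frac{(2N-1)^2}{N(3N-1)},
\]
which tends to $4/3$ as $N\to\infty$.
\end{proof}

\end{document}
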